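# Optimal Multi-Robot Path Planning with Temporal Logic Constraints and No Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a team of robots can perform a persistent mission if its members never synchronize. Each robot is a weighted transition system, and each traversal may take between $1-\rho$ and $1+\rho$ times its planned duration, for a common $\rho\in(0,1)$. The mission consists of a trace-closed Linear Temporal Logic (LTL) formula and an invariant on joint positions, such as collision avoidance. The cost is the worst-case long-run time between satisfactions of an optimizing proposition.

An unsynchronized team on periodic paths is known to do no better than its best member. We show that aperiodic paths can do better by an arbitrarily large factor, and we find the exact optimum over all plans. When finite, it is attained by following holding cycles for geometrically growing durations. For rational $\rho$ it is computable in polynomial space, and the problem is PSPACE-hard for two robots. At optimal cost, the best achievable number of planned rounds of tasks by time $T$ is either linear or $(\kappa+o(1))\log_\lambda T$, where $\kappa$ is rational and $\lambda=(1+\rho)/(1-\rho)$. Without an invariant, the satisfactions of at most two robots secure the optimal cost. If the invariant is replaced by a joint safety constraint with two Until operators, planning becomes undecidable.

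## I. Introduction

Persistent missions ask a team to perform some action, such as uploading data, at short intervals while meeting other requirements. Smith et al. [1] computed optimal paths for one robot under an LTL specification, and Ulusoy et al. [2] extended the method to teams. Team plans depend on the relative timing of the robots, which small errors in traveling times eventually destroy.

Ulusoy, Smith, Ding and Belta [3] addressed this with trace-closed formulas, which tolerate reordering, and with a synchronization in every cycle of the plan. They motivate synchronization by observing that, without it, the worst-case cost of the team falls back to that of one member [3, Sec. III-B]. The same observation motivates the richer protocols of [4], [5]. It is made for plans in prefix-suffix form. Such plans are optimal when traveling times are exact, but they need not be optimal in the field. This leaves a basic question: *what is the best cost that a team can guarantee if it never synchronizes?*

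Existing methods for uncoordinated execution bound either the drift or the horizon. Sahin, Nilsson and Ozay [6] compute prefix-suffix plans that tolerate a bounded offset between robots, and Atzmon et al. [7] tolerate a bounded number of delays. Closest to our timing model, Shahar et al. [8] find optimal collision-free paths to goal vertices under interval traveling times. In a persistent mission, both the horizon and the drift are unbounded. Akshay et al. [9] showed that independently drifting clocks lead to undecidable problems for distributed timed automata, so even the computability of the optimum is in doubt.

This paper answers the question for trace-closed formulas combined with an arbitrary joint invariant. We characterize the achievable costs by a graph with finitely many vertices and construct an optimal plan (Theorem IV.6). We also determine exactly how much the remaining tasks must slow down (Theorem IV.8). Without an invariant, we obtain an explicit formula for the optimum (Theorem V.1). It improves on the single-member guarantee of [3], [4] by an unbounded factor. To our knowledge, these are the first exact results for such missions under unbounded drift.

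Our plans use geometrically growing waits. Trading exponential waiting for messages is an old idea in distributed computing [10], [11]. What we prove here is that one such pattern is optimal among all plans, both in cost and in rate of progress.

Section II fixes notation and Section III states the problem. Section IV solves it. Section V studies missions without an invariant and proves the two lower bounds on complexity. Section VI concludes.

## II. Preliminaries

**Definition II.1 (Transition System).** A transition system is a tuple $\mathbf T=(\mathcal Q,q^0,\delta,\Pi,\mathcal L,w)$. It has a finite vertex set $\mathcal Q$, an initial vertex $q^0$, edges $\delta\subseteq\mathcal Q\times\mathcal Q$, propositions $\Pi$, a labeling $\mathcal L:\mathcal Q\to2^\Pi$, and positive integer edge weights $w$. A *run* is an infinite path from $q^0$. It is in *prefix-suffix form* if it is eventually periodic.

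We use LTL with the operators $\mathbf X,\mathcal U,\mathbf F,\mathbf G$. A Büchi automaton accepts an infinite word if some run on that word visits accepting states infinitely often. Every LTL formula has an equivalent Büchi automaton of exponential size, whose states and transitions can be generated in polynomial space [12].

**Definition II.2 (Trace-Closed Formula).** A *distribution* of an alphabet is a family of subsets that covers it. A formula is *trace-closed* for a distribution if its truth on a word depends only on the projections of the word onto these subsets.

For a finite path $x$, we write $|x|$ for its number of steps. If $x$ ends where $y$ begins, $xy$ is their concatenation.

## III. Problem Formulation and Approach

### A. Team Model

Robot $i\in\{1,\dots,m\}$ is a transition system $\mathbf T_i$ with propositions $\Pi_i\subseteq\Pi$. A *plan* is a tuple of runs, one per robot, which need not be periodic. The robots start together and follow their runs without stopping. They have no communication, no sensing of each other, and no exact clock. Timed waiting can be modeled by a self-loop.

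Fix a deviation value $\rho\in(0,1)$ and put
$$\lambda=\frac{1+\rho}{1-\rho}.$$
A *timing* assigns a *pace* $p\in[1-\rho,1+\rho]$ separately to each traversal. An edge of weight $w$ then takes time $pw$. The *planned timing* has all paces equal to 1. Let $\theta_i(t)$ be the real time at which robot $i$ reaches the point planned for time $t$, interpolating linearly along edges. A robot is *on* an edge from its departure up to, but excluding, its arrival.

At each vertex $q$ of its run, robot $i$ emits the letter $(i,\mathcal L_i(q))$ of the alphabet $\Sigma_i=\{i\}\times2^{\Pi_i}$. The *team word* lists all letters chronologically, with ties broken by robot index. Formulas over $\Pi$ are evaluated on the second components. The tags keep the alphabets disjoint, since a proposition available to two robots is not a joint action.

### B. Correctness and Cost in the Field

A *mission* has two parts:

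1. An LTL formula $\phi$ that is trace-closed for $\{\Sigma_1,\dots,\Sigma_m\}$.
2. An *invariant* $\psi$, which is a Boolean formula over the atoms "robot $i$ is on edge $e$".

A plan is *correct* if, under every timing, the team word satisfies $\phi$ and $\psi$ holds at all times. Invariants can express collision avoidance, connectivity or coverage, none of which is trace-closed in general.

Let $\pi\in\Pi$ be the optimizing proposition. Under a given timing, let $\mathbb T^\pi(k)$ be the $k$th instant at which some robot satisfies $\pi$. The *field cost* of a plan is the worst case of the cost used in [3]:
$$\bar J=\sup_{\text{timings}}\ \limsup_{k\to\infty}\big(\mathbb T^\pi(k+1)-\mathbb T^\pi(k)\big).$$
We set $\bar J=\infty$ if $\pi$ is satisfied only finitely often.

**Problem III.1.** Given $\mathbf T_1,\dots,\mathbf T_m$, $\rho$ and a mission $(\phi,\psi)$, find a correct plan of minimum field cost, or report that no correct plan has finite cost.

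**Example III.2.** Two robots start at a vertex $u$ labeled $\pi$, which has a self-loop of weight 1. Robot $i$ can also travel to a vertex labeled $\alpha_i$ and back, with weight $W$ each way. Let $\phi=\mathbf{GF}\alpha_1\wedge\mathbf{GF}\alpha_2\wedge\mathbf{GF}\pi$ and $\psi=\top$. On periodic runs, drift eventually aligns the excursions of the two robots, and the field cost is $2W(1+\rho)$. We will see that the optimum is $1+\rho$.

### C. Solution Outline

Drift can align points whose planned times differ by a factor of at most $\lambda$. We first use this fact to replace the quantification over timings by conditions on windows of the plan (Sec. IV-A). Late windows are so long that they contain cycles. This lets us read any correct plan of finite cost as a walk from cycle to cycle, and turn such walks back into plans (Sec. IV-B). The optimal cost (Sec. IV-C) and the optimal rate of progress (Sec. IV-D) follow from this correspondence.

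## IV. Problem Solution

### A. Windows of a Plan

To measure progress, fix a nonempty set $\Gamma\subseteq\Pi$ of *tasks*. A *round* ends as soon as every task has been satisfied since the previous round ended. Let $R(T)$ be the number of rounds ended by time $T$ under the planned timing. The choice of $\Gamma$ matters only in Sec. IV-D.

Fix an integer $g\ge0$. The *age* of a robot at planned time $n\in\mathbb N$ is the time since it last satisfied $\pi$, capped at $g$. The age is $g$ before the first satisfaction. A robot of age $g$ is *late*.

**Definition IV.1 (Team Graph).** A state of the graph $\mathbf P_g$ describes the team at an integer planned time. It records:

1. for each robot, its edge, the time spent on that edge, and its age;
2. the state of a Büchi automaton for $\phi$ after reading all letters emitted so far;
3. whether the automaton visited an accepting state while reading the letters of the current instant, in which case the state of $\mathbf P_g$ is *accepting*;
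4. the tasks satisfied in the current round, including whether that round ends now.

Each step advances time by one unit, and the initial states describe time 0.

This is a unit-step version of the region automaton of [2], [3], combined with monitors. Write $N=N_g$ for the number of such records. An *accepting path* is an infinite path $z=z_0z_1\dots$ from an initial state that visits accepting states infinitely often. Accepting paths describe exactly the plans whose planned word satisfies $\phi$.

A set $Z$ of states is *safe* if $\psi(e_1,\dots,e_m)$ holds whenever each $e_i$ is the edge of robot $i$ in some state of $Z$. Different robots may use different states here. The set $Z$ is *covered* if some robot is late in none of its states. Both properties pass to subsets, and we apply them to a finite path through its set of states.

Write $z[A]$ for the set of states of $z$ at the integer times in $A$. The *window* of $n\in\mathbb N$ is
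$$I(n)=[\,n,\ \lambda(n+1)\,).$$

**Proposition IV.2.** *Let $z$ be an accepting path of $\mathbf P_g$.*

*(a) Its plan is correct if and only if $z[I(n)]$ is safe for every $n$.*

*(b) If $z[I(n)]$ is covered for all large $n$, then $\bar J\le(1+\rho)g$.*

*(c) If $\bar J<(1+\rho)(g+1)$ and $1<\mu<\lambda$, then $z[n,\mu n]$ is covered for all large $n$.*

*Parts (b) and (c) concern only the ages, and hold for every plan.*

*Proof.* Consider a real time $\tau$ and put $n=\lfloor\tau/(1+\rho)\rfloor$. Under any timing,
$$t_i:=\theta_i^{-1}(\tau)\in\Big[\frac{\tau}{1+\rho},\frac{\tau}{1-\rho}\Big]\subseteq I(n). \tag{1}$$
At time $\tau$, robot $i$ is on the edge recorded in $z_{\lfloor t_i\rfloor}$.

(a) By trace-closedness, $\phi$ holds under every timing. If all windows are safe, (1) shows that $\psi$ always holds.

Conversely, let the plan be correct and take integers $n_1,\dots,n_m\in I(n)$. Choose $t\in(n,n+1)$ with $\lambda t\ge\max_i n_i$, and put $t_i=\max(n_i,t)$. Then $\lfloor t_i\rfloor=n_i$ and $t\le t_i\le\lambda t$. Hence the constant pace $(1+\rho)t/t_i$ is admissible for robot $i$. With these paces, each robot $i$ reaches $t_i$ at the same real time $(1+\rho)t$. So $\psi$ holds for the corresponding edges.

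(b) Let $\tau$ be large and let robot $i$ cover $z[I(n)]$. It is not late at $\lfloor t_i\rfloor$, so it satisfies $\pi$ at a planned time in $(t_i-g,t_i]$. The corresponding real time lies in $(\tau-(1+\rho)g,\tau]$. Since this holds for all large $\tau$, the bound follows.

(c) Suppose that, for arbitrarily large $n$, each robot $i$ is late at some $n_i\in[n,\mu n]$. Then robot $i$ does not satisfy $\pi$ in the planned interval $(n_i-g,n_i+1)$. Fix $\nu$ with $(1-\rho)\mu<\nu<1+\rho$. We build a single timing in stages.

Suppose that the paces on a finite prefix of each run are fixed, and take a much larger $n$ as above. Give pace $1+\rho$ to the traversals of robot $i$ that overlap $(n_i-g,n_i+1)$. Give all its earlier unfixed traversals a common pace $p_i$, chosen so that $\theta_i(n_i-g)=\nu n$.

The fixed prefix and the overlapping traversals have total weight bounded independently of $n$. Hence $p_i=\nu n/n_i+o(1)$. Since $\nu n/n_i\in[\nu/\mu,\nu]\subset(1-\rho,1+\rho)$, these paces are admissible for large $n$.

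No robot now satisfies $\pi$ in the real interval $(\nu n,\ \nu n+(1+\rho)(g+1))$. Infinitely many stages give $\bar J\ge(1+\rho)(g+1)$, a contradiction. ∎

Part (a) is the analogue in our setting of the test for overlapping presence intervals in [8].

### B. The Relay Graph

Put $n_0=\lceil2N/\rho\rceil$.

**Definition IV.3 (Relay Graph).** A *hold* is a safe closed path $c$ of $\mathbf P_g$ with $1\le|c|\le N$. Its first state is its *root*. The vertices of the relay graph $\mathbf H_g$ are the holds.

1. There is an arc $c\xrightarrow{x}c'$ for every finite path $x$, possibly of length zero, from the root of $c$ to the root of $c'$ such that $cxc'$ is safe.
2. The arc is *covered* if $cxc'$ is covered. It is *accepting* if $x$ contains an accepting state.
3. A hold $c$ is *initial* if there is a path $x_0$ from an initial state to its root such that $|x_0c|\le n_0+N$ and every window of $x_0c$, cut off at the end of this path, is safe.

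A *relay* is an infinite walk $c_0\xrightarrow{x_1}c_1\xrightarrow{x_2}\cdots$ from an initial hold, together with such a path $x_0$, in which all but finitely many arcs are covered and infinitely many are accepting.

The graph depends on $\rho$ only through its initial holds. It has finitely many vertices, so if it has a relay, it has an eventually periodic one.

**Proposition IV.4.** *Let $z$ be an accepting path of a correct plan with $\bar J<(1+\rho)(g+1)$, and let $1+\rho\le\mu<\lambda$. Then $\mathbf H_g$ has a relay with*
$$z=x_0x_1x_2\cdots\qquad\text{and}\qquad\log|x_0\cdots x_k|\sim k\log\mu .$$

*Proof.* Starting from $n_0$, set $n_{k+1}=\lfloor\mu n_k\rfloor-N$. By induction, $\mu n_k\ge n_k+2N$ and $n_{k+1}\ge n_k+N$. Hence $n_k\to\infty$ and $n_{k+1}/n_k\to\mu$.

By the pigeonhole principle, there are times $n_k\le a_k<b_k\le n_k+N$ with $z_{a_k}=z_{b_k}$. Let $c_k$ be the part of $z$ from $a_k$ to $b_k$. Let $x_0$ be the part from $0$ to $a_0$, and $x_{k+1}$ the part from $a_k$ to $a_{k+1}$.

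All states of $c_kx_{k+1}c_{k+1}$ lie in $z[n_k,\mu n_k]\subseteq z[I(n_k)]$. By Proposition IV.2, this path is safe for every $k$ and covered for large $k$. The path $x_0c_0$ is a prefix of $z$ of length at most $n_0+N$, so $c_0$ is initial. Infinitely many arcs are accepting because $z$ is accepting. Finally, $|x_0\cdots x_k|=a_k=n_k+O(1)$. ∎

For the converse, given a relay, define its *expansion*
$$z=x_0\,c_0^{\,r_0}\,x_1\,c_1^{\,r_1}\,x_2\cdots \tag{2}$$
as follows. Let $s_k$ be the time at which the first copy of $c_k$ begins. Then $r_k$ is the least positive integer for which the last copy ends at a time
$$f_k=s_k+r_k|c_k|\ \ge\ \lambda s_k. \tag{3}$$
Thus the team stays in each hold until planned time has grown by the factor $\lambda$. Each robot can execute its part by counting its own laps.

**Proposition IV.5.** *The expansion of a relay is a correct plan with $\bar J\le(1+\rho)g$. If the lengths $|x_k|$ are bounded, then $s_k=\Theta(\lambda^k)$.*

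*Proof.* The path (2) is accepting. If $s_{k-1}\le n<s_k$, then (3) gives $I(n)\subseteq[s_{k-1},f_k]$. So all states in $z[I(n)]$ occur on $c_{k-1}x_kc_k$. This window is therefore safe, and it is covered when $k$ is large.

If $n<s_0$, then $I(n)\subseteq[0,f_0]$. If this window extends beyond $x_0c_0$, it contains the entire first copy of $c_0$, and the later copies add no new states. It is thus safe because $c_0$ is initial.

Proposition IV.2 now gives correctness and the cost bound. For bounded $|x_k|$, the sequence $s_k$ is strictly increasing and satisfies $\lambda s_k\le s_{k+1}\le\lambda s_k+O(1)$, which gives the last claim. ∎

### C. The Optimal Plan

**Theorem IV.6.** *For a trace-closed formula $\phi$, an invariant $\psi$ and an integer $g\ge0$, the following are equivalent:*

1. *Some correct plan has $\bar J<(1+\rho)(g+1)$.*
2. *The graph $\mathbf H_g$ has a relay.*
3. *Some correct plan has $\bar J\le(1+\rho)g$.*

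*If some correct plan has finite cost, the minimum field cost is $(1+\rho)g^\star$, where $g^\star$ is the least such $g$. It is attained by the expansion of an eventually periodic relay. Moreover, $1\le g^\star\le8N_0$, where $N_0$ is the number of states of $\mathbf P_0$.*

*Proof.* Propositions IV.4 and IV.5 give $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow1$ is immediate. No arc of $\mathbf H_0$ is covered, so $g^\star\ge1$. A correct plan of cost below $(1+\rho)g^\star$ would give a relay for $g^\star-1$. This proves optimality.

For the upper bound on $g^\star$, take a relay for some $g$. For large $k$, let robot $d_k$ cover the $k$th arc. It satisfies $\pi$ on both $c_{k-1}$ and $c_k$, since on each of these closed paths its age stays below $g$ and returns to its initial value.

Erase the ages, so that all paths lie in $\mathbf P_0$. For large $k$, make two replacements by concatenating shortest paths:

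- Replace $c_k$ by a nonempty closed path of length at most $3N_0$. It has the same root, uses only states of $c_k$, and contains a satisfaction of $\pi$ by each of $d_k$ and $d_{k+1}$.
- Replace $x_k$ by a path of length at most $2N_0$. It has the same endpoints, uses only states of $x_k$, and contains an accepting state if $x_k$ did.

Expand as in (2), with the stronger requirement $f_k\ge\lambda(s_k+3N_0)$. The proof of correctness in Proposition IV.5 is unchanged.

For large $k$, the time since robot $d_k$ last satisfied $\pi$ stays below $8N_0$ throughout $[s_{k-1}+3N_0,f_k]$. This interval contains $I(n)$ whenever $s_{k-1}+3N_0\le n<s_k+3N_0$. Proposition IV.2(b) gives $\bar J\le8N_0(1+\rho)$. ∎

The theorem yields the following solution to Problem III.1.

> **Algorithm 1: Optimal-Relay**
>
> 1. For $g=1,\dots,8N_0$, search $\mathbf H_g$ for a closed walk of covered arcs that includes an accepting arc and is reachable from an initial hold.
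> 2. At the first success, return the cost $(1+\rho)g$ and the resulting eventually periodic relay, to be executed by rule (3).
> 3. If every search fails, report that no correct plan has finite cost.

**Proposition IV.7.** *For rational $\rho$, with $\rho$ and the weights written in binary, the minimum field cost can be computed in polynomial space.*

*Proof.* For $g\le8N_0$, the numbers $N_g$ and $n_0$ have polynomially many bits. Define the *profile* of a path to consist of its endpoints, the set of edges used by each robot, and the set of robots that are never late on it. A profile has polynomial size. It determines safety and coverage, and safety can be tested by enumerating edge tuples. Holds with equal profiles have the same incoming and outgoing arcs.

A nondeterministic machine can therefore perform step 1 by guessing paths one state at a time and storing a constant number of profiles.

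To verify an initial hold, the machine also stores the latest time at which each robot occupied each edge. At time $k$, it tests $\psi$ on all tuples of edges whose stored times $n$ satisfy $k<\lambda(n+1)$. The times $n\le k$ with this property lie in one window. Conversely, every cut-off window is included in the test made at its last time. These tests thus check exactly the required condition. Savitch's theorem removes the nondeterminism. ∎

### D. The Rate of Progress

Under rule (3), changes of hold become geometrically rare. We now show that this rate cannot be improved when progress depends on such changes.

**Theorem IV.8.** *Suppose the minimum field cost is finite. Fix an integer $g\ge g^\star$, and consider the correct plans with $\bar J\le(1+\rho)g$. Exactly one of the following holds.*

1. *One of these plans has $R(T)=\Theta(T)$.*
2. *There is a rational $\kappa\ge0$ such that all of these plans satisfy*
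$$\limsup_{T\to\infty}\frac{R(T)}{\log_\lambda T}\le\kappa,$$
*and for one of them the ratio converges to $\kappa$.*

*For rational $\rho$, both the case and $\kappa$ are computable.*

*Proof.* Consider the subgraph of covered arcs of $\mathbf H_g$. Call a strongly connected component of this subgraph *useful* if it contains an accepting arc and is reachable in $\mathbf H_g$ from an initial hold. Every relay eventually stays in a useful component.

The *gain* of a path is the number of its positions, excluding the first, at which a round ends. The gain of an arc $c\xrightarrow{x}c'$ is that of $x$.

Suppose first that some hold $y$ in a useful component has positive gain. Expand an eventually periodic relay that visits $y$ in every period. Whenever $c_k=y$, at least $(\lambda-1)s_k/N$ rounds end during $[s_k,f_k]$. Such indices $k$ have bounded gaps and $s_k=\Theta(\lambda^k)$. Hence $R(T)=\Theta(T)$.

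Suppose instead that all holds in useful components have gain zero. We claim that every arc $c\xrightarrow{x}c'$ of a useful component has gain at most $N$. Otherwise, $x$ passes twice through some state $v$ at which a round ends. A shortest nonempty closed path $y$ rooted at $v$ within the states of $x$ is then a hold of positive gain. Cutting $x$ at $v$ gives covered arcs $c\to y\to c'$. So $y$ belongs to the component, a contradiction.

Let $\kappa$ be the largest mean gain per arc of a simple cycle in a useful component. It is rational. Decomposing a walk into simple cycles shows that the first $k$ arcs of any relay have total gain at most $\kappa k+O(1)$.

For any plan under consideration, Proposition IV.4 now gives
$$R(|x_0\cdots x_k|)\le\kappa k+O(1),\qquad \log|x_0\cdots x_k|\sim k\log\mu.$$
Since $R$ is nondecreasing, $\limsup R(T)/\log T\le\kappa/\log\mu$. Letting $\mu\to\lambda$ proves the upper bound.

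To attain it, walk from an initial hold to a cycle of mean gain $\kappa$ in a useful component. For $j=1,2,\dots$, traverse this cycle $j$ times, and then follow one fixed closed walk in the component that contains an accepting arc. This is a relay with bounded $|x_k|$, and its first $k$ arcs have gain $\kappa k-O(\sqrt k)$. By Proposition IV.5, its expansion has $R(T)/\log_\lambda T\to\kappa$.

Finally, the useful components and the possible gains of their arcs can be found by finite searches over profiles, with a gain counter bounded by $N$. ∎

**Example III.2 Revisited.** Take $g=1$ and $\Gamma=\{\alpha_1,\alpha_2\}$. Set $s_0=0$ and $s_{k+1}=\lceil\lambda(s_k+4W)\rceil$. At planned time $s_k$, one robot begins two consecutive excursions: robot 1 for even $k$, and robot 2 for odd $k$. At all other times the robots follow the self-loop.

No window meets two of the intervals $[s_k,s_k+4W)$, so every window is covered. The field cost is therefore $1+\rho$, which is $2W$ times smaller than that of any correct prefix-suffix plan.

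Each of these intervals after the first ends one round, so $R(T)\sim\log_\lambda T$. Conversely, a covered path contains at most one of the two tasks. Covered holds thus have gain zero, and covered arcs have gain at most one. Hence $\kappa=1$, and the plan is optimal in rate as well as in cost.

**Remark IV.9 (Ordering Constraints).** Trace-closedness was used only in Proposition IV.2(a). That proposition also holds if $\phi$ is trace-closed for some other distribution, provided that $\psi$ forbids two robots from simultaneously approaching vertices whose letters lie in a common subset of that distribution. Indeed, if two such letters were ordered differently in two timings, a convex combination of the timings would make them simultaneous. Then $\psi$ would fail just before that instant. So all results of this section extend to these missions.

## V. Case Studies

We examine three classes of missions analytically, in order of increasing coupling between the robots.

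### A. Missions Without an Invariant

Let $\psi=\top$, as in [3]. Call the mission a *product* if there are Büchi automata $\mathbf B_i$ over $\Sigma_i$ such that a plan is correct exactly when each $\mathbf B_i$ accepts the word of robot $i$.

Let $\mathbf G_i$ be the reachable part of the weighted product $\mathbf T_i\times\mathbf B_i$. We assume that each $\mathbf G_i$ has a cycle through an accepting state, since otherwise no plan is correct. The *gap* of a nonempty closed path is the longest planned time between cyclically consecutive satisfactions of $\pi$, or $\infty$ if there are none. Define:

- $J_i$, the least gap of a closed path through an accepting state;
- $K_i$, the least gap of a closed path in a strongly connected component that contains an accepting state.

Thus $J_i$ is the single-robot optimum of [1]. The value $K_i\le J_i$ is what robot $i$ can sustain while postponing its other duties. Both are computable in time polynomial in the size of $\mathbf G_i$ by bottleneck path searches, as in [1].

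**Theorem V.1.** *For a product mission with $\psi=\top$, the minimum field cost is*
$$(1+\rho)\,\min\Big\{\min_iJ_i,\ \ \min_{i\ne j}\max(K_i,K_j)\Big\}. \tag{4}$$
*Among prefix-suffix plans, it is $(1+\rho)\min_iJ_i$.*

*Every trace-closed mission with $\psi=\top$ is a finite union of products. If its minimum field cost is finite, some optimal plan attains that cost through the satisfactions of $\pi$ by at most two robots.*

*Proof.* For the lower bound, take a correct plan with $\bar J<(1+\rho)(g+1)$, and fix a corresponding accepting path in each $\mathbf G_i$. Each path eventually stays in a component with an accepting state. Fix $\mu\in(1,\lambda)$. By Proposition IV.2(c), for large $n$ some robot $d(n)$ is never late on $[n,\mu n]$.

If $d(n)$ is eventually a constant $i$, then robot $i$ is eventually never late. Its path then returns to some state labeled $\pi$ with an accepting state in between, so $J_i\le g$.

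Otherwise, $d(n)$ takes two values $i\ne j$ infinitely often. Each of these robots has arbitrarily long and arbitrarily late stretches with gaps at most $g$. A long enough stretch repeats a state labeled $\pi$, so $K_i,K_j\le g$. This proves the lower bound in (4).

In a prefix-suffix plan, a robot with such stretches is eventually never late, so some $J_i\le g$. This recovers the observation of [3].

For the upper bound, the value $(1+\rho)J_i$ is achieved when robot $i$ reaches and repeats its best accepting cycle. The other robots follow any accepting prefix-suffix runs.

Now let $i\ne j$ and $g=\max(K_i,K_j)<\infty$. For each of these two robots, choose a closed path $c$ that attains its value of $K$, rooted at a state labeled $\pi$. Choose also a closed path $y$ with the same root that passes through an accepting state. Let the integer $D$ bound the weight of $cy$ for both robots, and let both reach their roots by an integer time $s_0$. Put $s_{k+1}=\lceil\lambda(s_k+D)\rceil$.

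Each of the two robots repeats its path $c$, with one exception. For even $k$, robot $i$ follows its path $y$ once, at its first visit to the root at or after $s_k$. Robot $j$ does the same for odd $k$. All other robots follow any accepting runs, so the plan is correct.

After $s_0$, each of the two robots can be late only in its own intervals $[s_k,s_k+D)$. A window that meets this interval ends before $\lambda(s_k+D)\le s_{k+1}$, so it meets no later one. Every window $I(n)$ with $n\ge s_0$ is therefore covered by $i$ or by $j$. Proposition IV.2(b), applied to these two robots, gives $\bar J\le(1+\rho)g$.

It remains to decompose a trace-closed mission. This is a version of Mezei's theorem on recognizable relations, and it follows from Büchi's argument [13]. Call two nonempty finite words equivalent if they connect the same pairs of states of an automaton for $\phi$, and the same pairs by way of an accepting state. There are finitely many classes, and they are regular. By Ramsey's theorem, every infinite word over $\Sigma_i$ lies in a set $U_iV_i^\omega$, where $U_i$ and $V_i$ are classes restricted to $\Sigma_i$.

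Given words $u_iv_i^1v_i^2\cdots\in U_iV_i^\omega$, trace-closedness lets us evaluate $\phi$ on the interleaving
$$u_1\cdots u_m\ v_1^1\cdots v_m^1\ v_1^2\cdots v_m^2\cdots.$$
Acceptance of this word depends only on the classes. The mission is therefore a finite union of products $\prod_iU_iV_i^\omega$. Its optimum is the least of their optima. ∎

If we instead take $s_{k+1}=(k+1)(s_k+D)$, the window argument applies for all large $k$, whatever the value of $\lambda$. Without an invariant, one plan is thus optimal in cost for every $\rho\in(0,1)$ at once.

### B. Two Robots with Pairwise Exclusions

For two robots, unit weights and a fixed formula, planning with exact traveling times is a search in a graph of polynomial size. Any positive drift makes this problem as hard as the general one.

**Proposition V.2.** *For every fixed $\rho\in(0,1)$, it is PSPACE-hard to decide whether a correct plan of finite field cost exists. This holds for two robots, unit weights and a fixed trace-closed formula.*

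*Proof.* Bonsma and Cereceda [14] proved the following problem PSPACE-complete. Given a bipartite graph and proper 4-colorings $\chi,\chi'$, can $\chi$ be changed into $\chi'$ one vertex at a time, through proper 4-colorings?

Let $U_1,U_2$ be the two sides. Robot $i$ circles a ring with a home station and one station for each $v\in U_i$. The station of $v$ consists of four vertices $(v,a)$, one for each color $a$. The home station consists of the initial vertex and, for robot 1, two more vertices $A,A'$ labeled $\alpha,\alpha'$. Unit edges join every vertex of a station to every vertex of the next.

All vertices satisfy $\pi$, so every plan has finite cost. Let $\phi=\mathbf{GF}\alpha\wedge\mathbf{GF}\alpha'\wedge\mathbf{GF}\pi$. The invariant forbids the following pairs of source vertices for the robots' current edges:

- $(v,a)$ and $(v',a)$, where $v$ and $v'$ are adjacent;
- $A$ and $(v,a)$, where $a\ne\chi(v)$;
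- $A'$ and $(v,a)$, where $a\ne\chi'(v)$.

Let $\ell$ bound the lengths of both rings.

Suppose a correct plan exists. Let $\chi_n(v)$ be the color chosen at the latest visit to the station of $v$ up to planned time $n$. For large $n$, the interval $[n-\ell,n+1]$ lies in one window. Hence every coloring assembled from choices made in this interval is proper. In particular, $\chi_n$ can be changed into $\chi_{n+1}$ through proper colorings.

When robot 1 is at $A$ at a large time $n$, the coloring $\chi_n$ agrees with $\chi$ on $U_2$. It can then be changed into $\chi$ one vertex of $U_1$ at a time. The same holds for $A'$ and $\chi'$. So $\chi$ and $\chi'$ are connected.

Conversely, suppose they are connected. Take an infinite sequence of proper colorings in which consecutive terms differ in at most one vertex, and in which the triples $\chi,\chi,\chi$ and $\chi',\chi',\chi'$ both occur infinitely often. Put $s_0=0$ and $s_{k+1}=\lceil\lambda s_k\rceil+\ell$. During the stage $[s_k,s_{k+1})$, both robots use the $k$th coloring. Robot 1 visits $A$ or $A'$ exactly in the middle stages of the corresponding triples.

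Every window lies within two consecutive stages, whose colorings differ in at most one vertex. Every window is therefore safe, and the plan is correct. ∎

### C. Temporal Constraints on Joint Positions

The invariant in Theorem IV.6 cannot be replaced by a general safety formula. The next result is in the spirit of [9]. Here the robots share no clocks, and the unknown is a pair of runs.

**Proposition V.3.** *Fix $\rho\in(0,1)$. Replace the invariant by a constraint*
$$\neg(\beta_1\,\mathcal U\,\gamma_1)\wedge\neg(\beta_2\,\mathcal U\,\gamma_2),$$
*evaluated on the sequence of edge tuples occupied by the team, where $\beta_j,\gamma_j$ are Boolean predicates. Then the existence of a correct plan is undecidable, even for two robots and $\phi=\mathbf{GF}\pi$.*

*Proof.* Take a deterministic Turing machine on a blank one-way tape. We may assume that it does not halt immediately and never leaves the tape.

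A *cell* is a pair of tape symbols, called its current and next symbols, each possibly carrying the head and state. A *row* is a finite sequence of cells with two properties. Its current symbols form a non-halting configuration that ends in a blank without the head. Its next symbols form the successor configuration. Rows form a regular language.

A row $X'$ *follows* $X$ if it is one cell longer and its current symbols begin with the next symbols of $X$. Let $X_0$ be the initial row of length two. The machine runs forever if and only if there are rows $X_0,X_1,\dots$, each following the previous one.

Put $M=\lceil1/\rho\rceil$. Both robots use the same transition system, in which $\pi$ holds everywhere. A run traverses a start edge of weight $M(M+2)$, spells $X_0$, and then spells arbitrary rows. Each cell is an edge of weight 1. The last cell of a row is flagged, and is followed by a separator edge of weight $M$.

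We number the traversals in two ways:

1. Both robots number their traversals consecutively from 0.
2. Robot 1 numbers them as before. Robot 2 gives the number 0 to everything through its first separator. It then numbers consecutively, except that each separator shares the number of the preceding cell.

The parities of these numbers are stored in the vertices. Let $\beta_j$ say that the robots' current numbers in the $j$th numbering have equal parity. Each number grows by at most one at a time. So $\beta_j$ has held throughout an initial period exactly when the two numbers have been equal throughout it.

Let $\gamma_1$ say that $\beta_1$ holds and the two edges carry different symbols, counting flags. Let $\gamma_2$ say that $\beta_2$ holds and one of the following occurs:

- Robot 1 is on a cell, and robot 2 is not on an unflagged cell whose current symbol equals the next symbol of robot 1's cell.
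- Robot 1 is on a separator, and robot 2 is on an unflagged cell.

If the machine runs forever, let both robots spell $X_0,X_1,\dots$. In the first numbering, equal numbers carry equal symbols. In the second, equal positive numbers pair each cell of $X_k$ with the corresponding cell of $X_{k+1}$. They pair the separator after $X_k$ with the last cell and the separator of $X_{k+1}$. Neither Until formula can hold, so the plan is correct.

Conversely, take a correct plan. Under the planned timing, a first difference between the robots' symbol sequences would satisfy $\beta_1\,\mathcal U\,\gamma_1$. The sequences are therefore equal.

Now give robot 2 pace 1, and pace robot 1 so that their numbers in the second numbering change simultaneously. As long as $\gamma_2$ has not occurred, the planned durations that the two robots spend on a number are one of
$$\big(M(M+2),\ (M+1)(M+2)\big),\qquad(1,1),\qquad(M,\ M+1).$$
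The required pace thus lies in $[1,1+1/M]\subseteq[1,1+\rho]$ and is admissible. By correctness, $\gamma_2$ never occurs. By induction on $k$, the symbols after $X_k$ form a complete row that follows $X_k$. Hence the machine runs forever. ∎

## VI. Conclusions

For trace-closed missions with a joint invariant, we found the exact field cost that a team can guarantee without synchronizing. A finite relay and one rule for lengthening its holds describe an optimal plan. The fall to single-robot performance observed in [3] is a consequence of periodicity. Giving up periodicity can reduce the cost by any factor, but it may slow the remaining tasks to a logarithmic rate, whose best constant we determined.

Our analysis assumes a common deviation value and worst-case paces chosen separately for each traversal. The optimal rate under unequal deviation values, and the corresponding problem for random errors, remain open.

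## References

[1] S. L. Smith, J. Tůmová, C. Belta, and D. Rus, "Optimal path planning for surveillance with temporal-logic constraints," *Int. J. Robotics Research*, vol. 30, 2011.

[2] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus, "Optimal multi-robot path planning with temporal logic constraints," *IROS*, 2011. arXiv:1107.0062.

[3] A. Ulusoy, S. L. Smith, X. C. Ding, and C. Belta, "Robust multi-robot optimal path planning with temporal logic constraints," *ICRA*, 2012. arXiv:1202.1307.

[4] A. Ulusoy, S. L. Smith, and C. Belta, "Optimal multi-robot path planning with LTL constraints: Guaranteeing correctness through synchronization," *DARS*, 2012. arXiv:1207.2415.

[5] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus, "Optimality and robustness in multi-robot path planning with temporal logic constraints," *Int. J. Robotics Research*, vol. 32, no. 8, pp. 889–911, 2013.

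[6] Y. E. Sahin, P. Nilsson, and N. Ozay, "Multirobot coordination with counting temporal logics," *IEEE Trans. Robotics*, 2020. arXiv:1810.13087.

[7] D. Atzmon, R. Stern, A. Felner, G. Wagner, R. Barták, and N.-F. Zhou, "Robust multi-agent path finding and executing," *J. Artificial Intelligence Research*, vol. 67, pp. 549–579, 2020.

[8] T. Shahar, S. Shekhar, D. Atzmon, A. Saffidine, B. Juba, and R. Stern, "Safe multi-agent pathfinding with time uncertainty," *J. Artificial Intelligence Research*, vol. 70, pp. 923–954, 2021.

[9] S. Akshay, B. Bollig, P. Gastin, M. Mukund, and K. Narayan Kumar, "Distributed timed automata with independently evolving clocks," *CONCUR*, 2008.

[10] P. M. B. Vitányi, "Distributed elections in an Archimedean ring of processors," *STOC*, 1984.

[11] G. N. Frederickson and N. A. Lynch, "Electing a leader in a synchronous ring," *J. ACM*, vol. 34, 1987.

[12] M. Y. Vardi and P. Wolper, "An automata-theoretic approach to automatic program verification," *LICS*, 1986.

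[13] J. R. Büchi, "On a decision method in restricted second order arithmetic," in *Logic, Methodology and Philosophy of Science*, 1962.

[14] P. Bonsma and L. Cereceda, "Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances," *Theoretical Computer Science*, vol. 410, 2009.
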